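# Convex losses for graphical model selection with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian graphical model with latent variables is usually fitted by adding $\ell_1$ and trace penalties to the likelihood or to the D-trace loss. The two choices have been compared only on examples. We study all smooth convex losses that treat the variables symmetrically and remain consistent when the latent distribution is unspecified. A single model of bounded degree, with cumulative correlation just above $1/2$, defeats every such loss, whereas the D-trace loss meets the condition for graph selection on all models below $1/2$. The losses that are also rotation invariant and additive are exactly the mixtures of a one-parameter family whose endpoints are the D-trace loss and the likelihood. For these we obtain a sharp criterion for model selection, valid for incoherent latent variables of any strength. Among them, the D-trace loss alone meets the graph condition on every standardized forest, and the likelihood alone always meets the condition for selecting the number of latent variables. None does both.

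**Keywords and phrases:** D-trace loss, Gaussian graphical models, irrepresentability, latent variable, model selection consistency, operator convexity.

## 1. Introduction

The conditional independence graph of a Gaussian vector is the support of its precision matrix. It is commonly estimated by minimizing a convex loss plus an $\ell_1$ penalty. The usual loss is the negative log likelihood (Yuan and Lin, 2007; Ravikumar et al., 2011). Zhang and Zou (2014) observed that any smooth convex loss minimized at the precision matrix could serve. They proposed the D-trace loss, which is also the Gaussian score matching loss (Hyvärinen, 2005; Lin et al., 2016).

Unobserved variables subtract a low-rank term from the precision matrix. Chandrasekaran et al. (2012) handled this term by adding a trace penalty to the likelihood. Wu, Zhao, Fang and Deng (2017) pointed out that confounders such as batch effects are often discrete. They left the latent distribution unspecified and used the D-trace loss, obtaining the LVD estimator.

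Both analyses require irrepresentability conditions (Zhao and Yu, 2006), and these depend on the loss. Wainwright (2012) and Giraud and Tsybakov (2012) asked whether such conditions are necessary. For a given loss, abstract criteria are available (Fuchs, 2004; Bach, 2008; Lee et al., 2015; Vaiter et al., 2018), and Peng and Shen (2026) give a recent finite-sample version for the likelihood.

Much less is known about the choice of loss. Meinshausen (2008) found a four-node model on which the penalized likelihood fails. Zhang and Zou (2014) showed that the D-trace condition is weaker on that model, and Liu and Luo (2015) made similar comparisons for a columnwise estimator, including on a star. Wu et al. (2017) compared the two sets of conditions for an empty graph with one latent variable, and noted the difficulty of a general comparison. To our knowledge, it has remained unknown which other losses are available and whether one of them would do better.

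In this paper we answer these questions.

1. **No convex loss improves on the D-trace loss in the worst case.** Among models whose absolute correlations sum to at most $\rho$ in each row, the minimax value of the irrepresentability index is $\rho/(1-\rho)$. The D-trace loss attains it. The lower bound covers every symmetric convex loss that is consistent for all latent distributions (Theorem 4.2).
2. **The rotation invariant, additive losses can be listed.** They are the mixtures of a family that runs from the D-trace loss to the likelihood (Theorem 3.1).
3. **For these losses, model selection separates into two conditions.** One concerns the graph and does not involve the latent variables. The other concerns the rank. Together they are sufficient and, boundary cases aside, necessary (Theorem 4.1).
4. **Each endpoint is singled out by one condition.** Only the D-trace loss satisfies the graph condition on all forests with unit variances (Theorem 4.3). Only the likelihood satisfies the rank condition on all models (Theorem 4.4).

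Section 2 introduces the procedure and the class of losses, and Section 3 gives the classification. Section 4 contains the results on model selection, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\|A\|_1$ and $\|A\|_\infty$ for the entrywise norms, and $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$. The orthogonal projection onto a subspace $V$ of vectors is $P_V$, and that onto a subspace of matrices is $\mathcal P_V$. The coherence of $V\subset\mathbb R^p$ is $\operatorname{coh}(V)=\max_i\|P_Ve_i\|_2$. Directional derivatives are written $DG(R)[\Delta]$, and $\delta_t$ is the point mass at $t$.

### 2.2. The procedure for a general loss

We use the model of Wu et al. (2017),
$$Y=BX+\varepsilon,\qquad \varepsilon\sim N_p(0,\Sigma^*),\qquad S^*=(\Sigma^*)^{-1}.\tag{2.1}$$
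The latent vector $X\in\mathbb R^r$ is independent of $\varepsilon$. It has mean zero, identity covariance and finite fourth moments, and $B$ has rank $r$. The graph is the off-diagonal support of $S^*$, and $d\ge1$ bounds its degrees. The covariance $\Sigma_Y=\Sigma^*+BB^T$ satisfies $\Sigma_Y^{-1}=S^*-L^*$, where $L^*\succeq0$ has column space $U=\operatorname{col}(S^*B)$.

Given independent observations and a loss $\ell(R;y)$, let $(\hat S,\hat L)$ solve
$$\min_{S-L\succ0,\ L\succeq0}\ \frac1n\sum_{i=1}^n\ell(S-L;Y_{(i)})+\lambda_n\{\gamma\|S\|_1+\operatorname{tr}L\}.\tag{2.2}$$
Fix the model and $\gamma>0$. We call the procedure *selection consistent* if there is a positive sequence $\lambda_n\to0$ along which $(\hat S,\hat L)\to(S^*,L^*)$ in probability and, with probability tending to one, the solution is unique and
$$\operatorname{sign}(\hat S)=\operatorname{sign}(S^*),\qquad \operatorname{rank}(\hat L)=r.$$
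Requiring both the signs and the rank follows Chandrasekaran et al. (2012).

All losses are assumed smooth in $R\succ0$. The loss and its derivatives in $R$ are assumed continuous in $(R,y)$, with at most polynomial growth in $y$, locally uniformly in $R$. Two losses are *equivalent* if they differ by a positive factor and an additive function of $y$.

**Definition 2.1.** A loss is *valid* if the following hold.

- (V1) It is convex in $R$ for every $y$.
- (V2) In every model (2.1) with $r=1$ and finitely supported $X$, the risk $\mathsf E\,\ell(R;Y)$ is minimized at $\Sigma_Y^{-1}$, with a positive definite Hessian there.
- (V3) $\ell(ORO^T;Oy)=\ell(R;y)$ for every signed permutation matrix $O$.

Condition (V3) says that the order and signs of the variables are immaterial. Condition (V2) involves only one discrete latent variable, but it determines how the loss depends on the data.

**Lemma 2.1.** *A valid loss is equivalent to $y^TG(R)y-F(R)$ for smooth functions $G$ and $F$, with $G$ taking symmetric values. If $\Sigma_Y=\Sigma$, the Hessian $\Gamma_\Sigma$ of the risk at $R=\Sigma^{-1}$ satisfies*
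$$\langle\Delta,\Gamma_\Sigma\Delta'\rangle=\langle DG(R)[\Delta],\Sigma\Delta'\Sigma\rangle.\tag{2.3}$$
*Moreover, $F$ is concave and*
$$D^2G(R)[\Delta,\Delta]\succeq0,\qquad \langle D^2G(R)[\Delta,\Delta],\Sigma\rangle\le\langle\Delta,\Gamma_\Sigma\Delta\rangle.\tag{2.4}$$

### 2.3. Relations to existing losses

The likelihood loss $y^TRy-\log\det R$ and the D-trace loss $y^TR^2y-2\operatorname{tr}R$ are valid. So is the pseudolikelihood loss $\sum_i\{(Ry)_i^2/R_{ii}-\log R_{ii}\}$ of Besag (1975), as is any positive combination of valid losses. Lemma 2.1 adapts the classical description of scoring rules for expectations (Savage, 1971; Osband, 1985) to the smaller family of distributions in (V2).

## 3. Classification of spectral losses

The likelihood and D-trace losses share two further properties. We call a sequence of valid losses, one in each dimension, a *spectral loss* if (V3) holds for all orthogonal $O$ and
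$$\ell(R_1\oplus R_2;(y_1,y_2))=\ell(R_1;y_1)+\ell(R_2;y_2).$$

For a probability measure $\mu$ on $[0,\infty]$, define
$$g_\mu(\theta)=\int\frac{(1+t)\theta^2}{1+t\theta}\,d\mu(t),\qquad f_\mu(\theta)=\int_1^\theta\frac{g_\mu'(s)}{s}\,ds,$$
$$\ell_\mu(R;y)=y^Tg_\mu(R)y-\operatorname{tr}f_\mu(R).$$
Integrands at $t=\infty$ are defined by their limits. Then $\mu=\delta_0$ gives the D-trace loss and $\mu=\delta_\infty$ gives the likelihood.

**Theorem 3.1** (Classification). *Every $\ell_\mu$ is spectral, and every spectral loss is equivalent to $\ell_\mu$ for exactly one $\mu$. In an eigenbasis of $\Sigma$ with eigenvalues $x_a$, the Hessian $\Gamma_\Sigma$ of $\ell_\mu$ multiplies the $(a,b)$ entry by $h(x_a,x_b)$, where*
$$h(x,x')=\int\frac{(1+t)\,xx'(x+x'+t)}{(x+t)(x'+t)}\,d\mu(t).\tag{3.1}$$

**Remark 3.1.** Let $0<t<\infty$, $Y\sim N(0,R^{-1})$ and $\tilde Y=Y+\sqrt t\,\zeta$, with $\zeta$ an independent standard normal vector. Given $\tilde Y$, the law of $Y$ is $N(C\tilde Y,tC)$ with $C=(I+tR)^{-1}$. Averaging its negative log density over $\zeta$ gives a loss equivalent to $\ell_{\delta_t}$. Such objectives appear in Lyu (2011) and Gao et al. (2021). Theorem 3.1 shows that they and their two limits generate all spectral losses.

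We record some consequences of (3.1) for later use. Put $\mu_0=\mu(\{0\})$ and
$$c(x)=\int\frac{(1+t)x}{x+t}\,d\mu,\qquad \varphi(x)=\frac{h(x,x)}{x}=\int\frac{(1+t)x}{x+t}\Big(1+\frac{x}{x+t}\Big)d\mu .$$
Inspecting the integrands and using dominated or monotone convergence gives the following.

- (H1) $h(x,x')\ge x\,c(x')$, $\ c(x)\ge\max\{\mu_0,\min(1,x)\}$, $\ \varphi\le2c$, and $c(0+)=\mu_0$.
- (H2) $\varphi(0+)=2\mu_0$. If $\mu\ne\delta_0$, then $\varphi$ is strictly increasing and $\varphi(\infty)\in(2,\infty]$.
- (H3) $h(x,1)=x+\int x/(x+t)\,d\mu$. Hence $h(0+,1)=\mu_0$, and $h(x,1)/x\to1$ as $x\to\infty$.

## 4. Theoretical analysis

### 4.1. Two irrepresentability indices

Let $Z=\operatorname{sign}(S^*)$, and let $\Omega$ be the space of symmetric matrices supported in the support of $S^*$. Let $T$ be the tangent space at $L^*$, which consists of the symmetric matrices whose quadratic form vanishes on $U^\perp$. Write $\Gamma_*=\Gamma_{\Sigma^*}$ and $\Gamma_Y=\Gamma_{\Sigma_Y}$.

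If $\Omega\cap T=\{0\}$, there is a unique $W\in\Gamma_Y(\Omega+T)$ with
$$\mathcal P_\Omega W=Z,\qquad \mathcal P_TW=-P_U/\gamma .$$
The next result is the usual certificate criterion, in the spirit of Vaiter et al. (2018), adapted to (2.2).

**Proposition 4.1.** *Let the loss be valid. Suppose that the graph is not complete, that $\Omega\cap T=\{0\}$, and that $e_ie_j^T+e_je_i^T\notin\Omega+T$ for each non-edge $(i,j)$.*

*(a) If $|W_{ij}|<1$ on all non-edges and $I+\gamma W$ is positive definite on $U^\perp$, the procedure is selection consistent.*

*(b) If $|W_{ij}|>1$ on a non-edge, or $I+\gamma W$ has a negative eigenvalue, it is not.*

We separate $W$ into two simpler objects. Let $\Delta_*\in\Omega$ and $W_*=\Gamma_*\Delta_*$ be determined by $\mathcal P_\Omega W_*=Z$. Let $W_U\in\Gamma_YT$ be determined by $\mathcal P_TW_U=P_U$. Define the *graph index* and the *rank index* by
$$\kappa=\max_{\text{non-edges }(i,j)}|(W_*)_{ij}|,\qquad \tau=\max_{v\perp U,\ \|v\|_2=1}v^TW_Uv .$$
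The graph index depends only on the loss and $S^*$. When $r=0$ we have $W=W_*$. In that case the procedure is selection consistent for small $\gamma$ if $\kappa<1$, and for no $\gamma$ if $\kappa>1$.

For $r\ge1$, let the eigenvalues of $S^*$ lie in $[1/M,M]$. Let $K\ge d+2$ be such that
$$\max\{\|\Delta\|_2,\|\Gamma_*\Delta\|_\infty\}\le K\|\mathcal P_\Omega\Gamma_*\Delta\|_\infty\quad\text{for all }\Delta\in\Omega .$$
We measure incoherence by
$$\xi=\sup_{t\ge0}\ \max_{V\in\{\operatorname{col}B,\ U\}}\operatorname{coh}\{(I+tS^*)^{-1}V\}.$$
None of $M$, $K$ and $\xi$ depends on the strength of the latent variables.

**Theorem 4.1** (Model selection consistency). *Let the loss be $\ell_\mu$, let $r\ge1$, and suppose that $\eta=\min\{1,|1-\max(\kappa,\tau)|\}>0$. There is a constant $C_1$, depending only on $M$, with the following property. Whenever*
$$\frac{C_1Kr\xi}{\eta}\le\gamma\le\frac{\eta}{C_1K\sqrt r},\tag{4.1}$$
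*the procedure is selection consistent if and only if $\kappa<1$ and $\tau<1$.*

**Remark 4.1.** The example in Wu et al. (2017) has $S^*=I$ and $L^*=\pi\mathbf 1\mathbf 1^T/p$. There the sufficient conditions for the likelihood deteriorate faster than those for the D-trace loss as $\pi\to1$. In this example $\kappa=\tau=0$ and $\xi=p^{-1/2}$. Every spectral loss therefore succeeds, for suitable $\gamma$, once $p$ exceeds a constant that does not depend on $\pi$.

### 4.2. Selection of the graph

For $0<\rho<1$, let $\mathcal C(\rho)$ be the class of precision matrices, of any dimension, with
$$\Sigma^*_{ii}=1,\qquad \sum_{j\ne i}|\Sigma^*_{ij}|\le\rho\qquad\text{for all }i.$$

**Theorem 4.2** (Minimax optimality of the D-trace loss).

*(a) The D-trace loss has $\kappa\le\rho/(1-\rho)$ throughout $\mathcal C(\rho)$.*

*(b) For each $\epsilon>0$ there are an integer $q$ and a $q\times q$ matrix $S_q\in\mathcal C(\rho)$ with the following property. For every $k\ge1$ and every valid loss in dimension $kq$, the model $S^*=I_k\otimes S_q$ has*
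$$\kappa\ge\frac{\rho}{1-\rho}-\epsilon .$$

*(c) For $\ell_\mu$ we have $\sup_{\mathcal C(\rho)}\kappa\ge h(1,1)/h(1-\rho,1-\rho)-1$. This exceeds $\rho/(1-\rho)$ unless $\mu=\delta_0$.*

Thus $\rho=1/2$ is the exact limit for valid losses, and the D-trace loss reaches it. Every other spectral loss fails at some $\rho<1/2$, and the likelihood fails once $\rho>1-2^{-1/2}$. Part (b) assumes neither rotation invariance nor additivity, so it also covers the pseudolikelihood.

**Remark 4.2.** The barrier arises because the latent distribution is unspecified. Let $\ell_0$ be the D-trace loss and consider $e^{-s\|y\|_2^2/2}\ell_0(R+sI;y)$, a Gaussian reweighting of the kind used by Peng and Shen (2026). It is convex and symmetric. For $Y\sim N(0,\Sigma^*)$ its risk is minimized at $S^*$, with Hessian proportional to that of $\ell_0$ at the covariance $(S^*+sI)^{-1}$. Its graph index therefore tends to zero as $s\to\infty$. So (V2) cannot be weakened to consistency for Gaussian data.

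On locally tree-like graphs, the advantage of the D-trace loss extends to arbitrarily strong correlations.

**Theorem 4.3** (Characterization of the D-trace loss). *Consider models with $\Sigma^*_{ii}=1$ for all $i$.*

*(a) Suppose that the graph is a forest, or has girth at least $2+2M^2\log(16M^3d)$. Then the D-trace loss has $\kappa\le1-1/(2M)$, and one may take $K=10Md$.*

*(b) For every $\mu\ne\delta_0$ there is a star on which $\ell_\mu$ has $\kappa>1$.*

**Remark 4.3.** The advantage does not hold model by model. Let $\Sigma_1$ be a star in which leaf $1$ has correlation $1/2$ with the hub and $m$ other leaves have correlation $m^{-1/2}$. Add an independent vertex $j$ of unit variance. Then replace every zero of the precision matrix, except at the pair $(1,j)$, by a small positive number. As that number tends to zero, the equation $(\Gamma_*^{-1}W_*)_{1j}=0$ gives
$$\kappa\to\Big|\sum_{l\ne1}A_{1l}\Big|\Big/A_{11},\qquad A=h(\Sigma_1,1)^{-1}.$$
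For the likelihood, $A=\Sigma_1^{-1}$ and the limit is $1/2$. For the D-trace loss, $A=(\Sigma_1+I)^{-1}$, and the Sherman–Morrison formula shows that the limit is of order $\sqrt m$.

### 4.3. Selection of the number of latent variables

For the rank, the roles of the two losses are reversed. Let $\sigma_B$ be the smallest singular value of $B$.

**Theorem 4.4** (Characterization of the likelihood).

*(a) The likelihood has $\tau\le0$ in every model.*

*(b) Every $\ell_\mu$ has $\tau\le C_2\sqrt r/\sigma_B$, where $C_2$ depends only on $M$.*

*(c) For every $\mu\ne\delta_\infty$ there is a model with $\tau>1$. It has one latent variable, unit error variances, and a graph consisting of two disjoint edges and an isolated vertex.*

**Corollary 4.1.** *(a) In the setting of Theorem 4.3(a), there is $C=C(M)$ such that the LVD estimator is selection consistent whenever*
$$\sigma_B\ge C\sqrt r,\qquad Cdr\xi\le\gamma\le\frac{1}{Cd\sqrt r}.$$

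*(b) For every spectral loss there is a sequence of forest models, with unit error variances and $r=1$, along which $M$, $K$ and $\eta>0$ are fixed, $\xi\to0$, and the procedure is not selection consistent for any $\gamma$ in (4.1).*

Part (a) needs no irrepresentability assumption and no upper bound on the latent effects. For example, let $B$ have independent standard normal entries, with $r$, $d$ and $M$ fixed. Then $\sigma_B\asymp\sqrt p$ with high probability. A union bound over the rows and over a grid of values of $t/(1+t)$ gives $\xi=O_p(\sqrt{\log p/p})$, so the corollary applies. The identifiability condition (4.4) of Wu et al. (2017) fails in this regime, because their constant $\beta$ is at least $\|\Sigma_Y\|_2\asymp p$.

## 5. Conclusion

Once the latent distribution is unspecified, convexity limits what a change of loss can achieve, and for graph selection the D-trace loss attains that limit. Among spectral losses, the D-trace loss is characterized by the graph condition and the likelihood by the rank condition. Strong latent variables make the rank condition automatic, which supports the LVD estimator in that regime.

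Our results concern the unthresholded program (2.2), with success defined by both signs and rank. They do not restrict thresholded estimators or nonconvex penalties (Loh and Wainwright, 2017). They describe the limit $n\to\infty$ for each model and give no sample size bounds. We have not optimized the dependence on $r$ in (4.1), which allows fewer latent variables than earlier results for bounded latent effects.

## Appendix A: Proofs of Lemma 2.1 and Theorem 3.1

*Proof of Lemma 2.1.* Fix $R=\Sigma^{-1}$ and $\Delta$, and put $\psi(y)=D\ell(R;y)[\Delta]$. Take $b\ne0$ with $\Sigma-bb^T\succ0$. Let $u(x)=\mathsf E\psi(bx+\varepsilon)$, where $\varepsilon\sim N(0,\Sigma-bb^T)$.

Put $m(x)=(x,x^2-1)$. By (V2), $\int u\,d\nu=0$ for every finitely supported positive measure $\nu$ with $\int m\,d\nu=0$. The same holds for a signed measure $\nu=\nu_+-\nu_-$. Indeed, positive combinations of $m(0)$, $m(2)$ and $m(-2)$ fill $\mathbb R^2$. We can therefore add one positive measure to both $\nu_+$ and $\nu_-$ so that each annihilates $m$. It follows that $u$ is a linear combination of $x$ and $x^2-1$.

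Let $\Psi$ be the convolution of $\psi$ with $N(0,\Sigma)$. For $\zeta\sim N(0,1)$, the function $\Psi(sb)=\mathsf Eu(s+\zeta)$ is a polynomial of degree at most two in $s$. This holds along every line through the origin, so the smooth function $\Psi$ equals its second-order Taylor polynomial.

Gaussian convolution maps the polynomials of degree at most two onto themselves. It is injective on continuous functions of polynomial growth, by completeness of the normal location family. Thus $\psi$ is quadratic, and it is even by (V3) with $O=-I$. Integrating along the segment from $I$ to $R$ gives
$$\ell(R;y)-\ell(I;y)=y^TG(R)y-F(R).$$

Write $\ell(R;\Sigma')=\langle G(R),\Sigma'\rangle-F(R)$. Its derivative in $R$ vanishes when $\Sigma'=R^{-1}$. Therefore
$$D\ell(R;\Sigma')[\Delta]=\langle DG(R)[\Delta],\Sigma'-R^{-1}\rangle,\tag{A.1}$$
and differentiating again gives (2.3).

By (V1), $y^TD^2G[\Delta,\Delta]y\ge D^2F[\Delta,\Delta]$ for all $y$. Taking $y=0$ shows that $F$ is concave, and scaling $y$ to infinity shows that $D^2G[\Delta,\Delta]\succeq0$. Since $\langle\Delta,\Gamma_\Sigma\Delta\rangle=\langle D^2G[\Delta,\Delta],\Sigma\rangle-D^2F[\Delta,\Delta]$, we obtain (2.4). □

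*Proof of Theorem 3.1.* We use two classical results.

- A continuous function $g$ on $[0,\infty)$ with $g(0)=0$ is operator convex if and only if $g(\theta)/\theta$ is operator monotone on $(0,\infty)$ (Bhatia, 1997, Theorem V.2.9).
- The positive operator monotone functions on $(0,\infty)$ are exactly the functions $\int(1+t)\theta/(1+t\theta)\,d\mu(t)$, with $\mu$ a unique nonzero finite measure on $[0,\infty]$ (Löwner's theorem; see Kubo and Ando, 1980).

Let $\ell$ be spectral. In dimension one, Lemma 2.1 gives $\ell(\theta;y)=g(\theta)y^2-f(\theta)+b(y)$, with $f'(\theta)=g'(\theta)/\theta$ and $g'>0$. If $R$ has orthonormal eigenvectors $u_a$, invariance and additivity give
$$\ell(R;y)=y^Tg(R)y-\operatorname{tr}f(R)+\sum_ab(u_a^Ty).$$
Taking $R=I$ shows that the last sum does not depend on the basis, so it is a function of $y$ alone.

By (V1), $g$ is operator convex. Being convex and increasing, it has a finite limit at zero. We may take this limit to be zero, since the loss then changes only by a multiple of $\|y\|_2^2$. After scaling so that $g(1)=1$, the two results above give $g=g_\mu$ for a unique probability measure $\mu$.

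Conversely, $g_\mu$ is smooth and operator convex. The function
$$f_\mu'(\theta)=\int(1+t)\{(1+t\theta)^{-1}+(1+t\theta)^{-2}\}\,d\mu$$
is nonincreasing, so $\operatorname{tr}f_\mu(R)$ is concave. This proves (V1). The gradient of the risk is $Dg_\mu(R)[\Sigma_Y-R^{-1}]$, which vanishes at $R=\Sigma_Y^{-1}$.

In an eigenbasis of $R$, the operator $Dg_\mu(R)$ multiplies entries by the divided difference
$$g_\mu[\theta,\theta']=\int\frac{(1+t)(\theta+\theta'+t\theta\theta')}{(1+t\theta)(1+t\theta')}\,d\mu .\tag{A.2}$$
By (2.3), $h(x,x')=xx'g_\mu[1/x,1/x']$, which is (3.1). It is positive, so (V2) holds. Invariance and additivity are immediate. □

## Appendix B: Proof of Proposition 4.1

Let $\mathcal M$ be the manifold of pairs $(S,L)$ with $S\in\Omega$ and $L\succeq0$ of rank $r$. Let $\Sigma_n$ be the sample second moment matrix. On $\mathcal M$ near $(S^*,L^*)$, the objective in (2.2) is, up to a constant, the value at $(\Sigma',\lambda)=(\Sigma_n,\lambda_n)$ of
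$$\ell(S-L;\Sigma')+\lambda\{\gamma\langle Z,S\rangle+\operatorname{tr}L\}.$$
At $(\Sigma',\lambda)=(\Sigma_Y,0)$ the gradient of the loss vanishes at the true pair. The Hessian on $\mathcal M$ is then $\langle\Delta_S-\Delta_L,\Gamma_Y(\Delta_S-\Delta_L)\rangle$, which is positive definite because $\Omega\cap T=\{0\}$. By the implicit function theorem there is a locally unique critical point $(S,L)$, depending smoothly on $(\Sigma',\lambda)$.

Put $\Xi=\nabla\ell(S-L;\Sigma')$. The critical point equations are
$$\mathcal P_\Omega\Xi=-\lambda\gamma Z,\qquad(\lambda I-\Xi)L=0.$$
Differentiating them in $\lambda$ at $(\Sigma_Y,0)$ identifies $\partial_\lambda\Xi\in\Gamma_Y(\Omega+T)$ as $-\gamma W$. Hence, for a linear map $\mathcal L$,
$$\Xi=-\lambda\gamma W+\mathcal L(\Sigma'-\Sigma_Y)+O(\lambda^2+\|\Sigma'-\Sigma_Y\|_F^2).\tag{B.1}$$
By convexity, the critical point solves (2.2) exactly when
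$$|\Xi_{ij}|\le\lambda\gamma\ \text{ on non-edges},\qquad \lambda I-\Xi\succeq0.\tag{B.2}$$

*Proof of (a).* Take $\lambda_n=n^{-1/4}$. Then $\Xi/\lambda_n\to-\gamma W$ in probability. With probability tending to one, the first inequality in (B.2) is strict and $\lambda_nI-\Xi$ has $p-r$ positive eigenvalues. Its kernel is then exactly $\operatorname{col}L$, so (B.2) holds.

For uniqueness, note that $\ell(\cdot;\Sigma_n)$ is strictly convex when $\Sigma_n\succ0$. Indeed, by Lemma 2.1 its Hessian at $R$ dominates a positive multiple of $\Gamma_{R^{-1}}$. Any other solution $(S',L')$ therefore has the same difference and the same $\Xi$. Its optimality conditions force $S'\in\Omega$ and $\operatorname{col}L'\subset\operatorname{col}L$. So $S'-S=L'-L$ lies in both $\Omega$ and the tangent space at $L$. These spaces meet only at zero when $L$ is near $L^*$.

*Proof of (b).* There are a symmetric matrix $A\notin\Omega+T$ and a number $a$ such that (B.2) implies $\langle A,\Xi\rangle\le a\lambda$, while $-\gamma\langle A,W\rangle>a$. In the first case, take $A=\pm(e_ie_j^T+e_je_i^T)/2$ and $a=\gamma$. In the second, take $A=vv^T$ and $a=1$, where $v\perp U$ is a unit vector with $v^T(I+\gamma W)v<0$. A nonzero matrix orthogonal to $\Omega+T$ defines a nonzero quadratic form on $U^\perp$, so a small perturbation of $v$ ensures that $vv^T\notin\Omega+T$.

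The functional $\langle A,\mathcal L(\cdot)\rangle$ is nonzero. To see this, choose $N\perp\Omega+T$ with $\langle A,N\rangle\ne0$. By (2.3), $DG$ is invertible. By (A.1), for small $s$ we can therefore find $\Sigma'$ with $\nabla\ell(\Sigma_Y^{-1};\Sigma')=sN$. The true pair remains critical at $(\Sigma',0)$, so $\Xi=sN$ there.

Since $Y$ has a density, $\sqrt n\langle A,\mathcal L(\Sigma_n-\Sigma_Y)\rangle$ converges to a centered normal law with positive variance. A solution near the true pair, with the correct signs and rank, must be the critical point above. By (B.1) and (B.2), this requires
$$\langle A,\mathcal L(\Sigma_n-\Sigma_Y)\rangle\le O_p(1/n).$$
For every $\lambda_n\to0$, the limiting probability of this event is at most $1/2$. □

## Appendix C: Proof of Theorem 4.1

Write $S=S^*$, $L=L^*$ and $\Theta=S-L$, so that $0\prec\Theta\preceq MI$ and $\|L\|_2\le M$. Constants $C$ depend only on $M$. Define
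$$C_t(R)=(I+tR)^{-1},\qquad A_t(R)=(1+t)R\,C_t(R),$$
with $C_\infty=0$ and $A_\infty=I$. For $R\in\{S,\Theta\}$ we have $\|C_t(R)\|_2\le1$ and $\|A_t(R)\|_2\le M$. By (A.2),
$$\Gamma_{R^{-1}}\Delta=\int\{A_t(R)E+C_t(R)EA_t(R)\}\,d\mu,\qquad E=R^{-1}\Delta R^{-1}.\tag{C.1}$$
The proof has four steps. The first two control $\Gamma_YT$ without any bound on $\|\Sigma_Y\|_2$.

*Step 1. If $V\in\Gamma_YT$, then $\|V\|_F\le C\|\mathcal P_TV\|_F$.*

For eigenvalues $\theta,\theta'$ of $\Theta$, (C.1) and (H1) give
$$\frac{\theta\theta'}{2M}\le\frac1{h(1/\theta,1/\theta')}\le M\min(\theta,\theta')\le M^2.\tag{C.2}$$
If $N\in T^\perp$, then $NL=0$. Hence
$$\langle N,\Gamma_Y^{-1}N\rangle\ge\frac{\operatorname{tr}(N\Theta N\Theta)}{2M}=\frac{\operatorname{tr}(NSNS)}{2M}\ge\frac{\|N\|_F^2}{2M^3}.\tag{C.3}$$
Take $N=V-\mathcal P_TV$. Since $\Gamma_Y^{-1}V\in T$, we have
$$\langle N,\Gamma_Y^{-1}N\rangle=-\langle N,\Gamma_Y^{-1}\mathcal P_TV\rangle\le M^2\|N\|_F\|\mathcal P_TV\|_F.$$
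Together with (C.3), this proves the claim.

*Step 2. If $V\in\Gamma_YT$, then $\|V\|_\infty\le C\sqrt r\,\xi\|V\|_F$.*

Write $V=\Gamma_Y\Delta$ and $E=\Sigma_Y\Delta\Sigma_Y$. Since $\Sigma_YU=\operatorname{col}B$, the quadratic form of $E$ vanishes on $(\operatorname{col}B)^\perp$. For symmetric $H$ and $H'$, the bilinear form of $HEH'$ then vanishes on $(H\operatorname{col}B)^\perp\times(H'\operatorname{col}B)^\perp$. Therefore
$$\|HEH'\|_\infty\le\{\operatorname{coh}(H\operatorname{col}B)+\operatorname{coh}(H'\operatorname{col}B)\}\|HEH'\|_2 .$$
We apply this with $H,H'\in\{I,A_t(\Theta),C_t(\Theta)\}$. For $t<\infty$,
$$A_t(\Theta)\operatorname{col}B=C_t(\Theta)U=C_t(S)U,$$
which has coherence at most $\xi$.

If $z=C_t(\Theta)b$ with $b\in\operatorname{col}B$, then $z=C_t(S)b+tC_t(S)Lz$. The second term has norm at most $M^2\|z\|_2$, so the first has norm at most $(1+M^2)\|z\|_2$. Each lies in a subspace of coherence at most $\xi$. Thus $C_t(\Theta)\operatorname{col}B$ has coherence at most $3M^2\xi$. The case $t=\infty$ is immediate, and (C.1) gives
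$$\|V\|_\infty\le C\xi\int\|A_t(\Theta)E\|_F\,d\mu .$$

Work in an eigenbasis of $\Theta$, and put $\bar A(\theta)=\int A_t(\theta)\,d\mu$. By (C.1), the rows of $V$ and $E$ satisfy $\|V_a\|_2\ge\bar A(\theta_a)\|E_a\|_2$. At most $r$ eigenvalues $\theta_a$ are below $1/M$. For the others, $A_t(\theta_a)\in[1/M,M]$, so $A_t(\theta_a)\le M^2\bar A(\theta_a)$. Treating the exceptional rows one at a time gives
$$\int\|A_t(\Theta)E\|_F\,d\mu\le\sum_{\theta_a<1/M}\|V_a\|_2+M^2\|V\|_F\le(\sqrt r+M^2)\|V\|_F .$$

*Step 3. Comparison with the model without latent variables.*

For symmetric $\Delta$, let $\Phi(\Delta)$ be the unique element of $\Gamma_Y(\Delta+T)$ orthogonal to $T$. We claim that
$$\|\Phi(\Delta)-\Gamma_*\Delta\|_\infty\le Cr\xi\|\Delta\|_2,\qquad\|\Phi(\Delta)\|_2\le C\sqrt r\|\Delta\|_2,\qquad\|W_U\|_\infty\le Cr\xi.\tag{C.4}$$
The last bound follows directly from Steps 1 and 2.

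Let $\Pi=I-B(B^TSB)^{-1}B^TS$. This is the projection onto $U^\perp$ along $\operatorname{col}B$, and $\|\Pi\|_2\le M$. We have $\Pi^T\Delta\Pi-\Delta\in T$ and $\Sigma_Y\Pi^T=\Pi\Sigma^*$. With $E=\Sigma^*\Delta\Sigma^*$, it follows that
$$V_1:=\Gamma_Y(\Pi^T\Delta\Pi)=\int\{A_t(\Theta)\Pi E\Pi^T+C_t(\Theta)\Pi E\Pi^TA_t(\Theta)\}\,d\mu .$$
In particular, $\|V_1\|_2\le C\|\Delta\|_2$.

Replacing $\Theta$ by $S$ and $\Pi$ by $I$ in this integral gives $\Gamma_*\Delta$. The differences introduced by these replacements are
$$\Pi-I,\qquad C_t(S)(\Pi-I),\qquad A_t(S)(\Pi-I),$$
$$C_t(\Theta)-C_t(S)=tC_t(S)LC_t(\Theta),\qquad A_t(\Theta)-A_t(S)=-(1+t)C_t(S)LC_t(\Theta).$$
The last two vanish at $t=\infty$. Each of the five has spectral norm at most $C$ and has its columns in a subspace of coherence at most $\xi$. Its rows therefore have Euclidean norm at most $C\xi$. Telescoping gives
$$\|V_1-\Gamma_*\Delta\|_\infty\le C\xi\|\Delta\|_2 .$$
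Finally, $\Phi(\Delta)=V_1-V_2$, where $V_2\in\Gamma_YT$ and $\mathcal P_TV_2=\mathcal P_TV_1$. Since $\|\mathcal P_TV_1\|_F\le\sqrt{2r}\|V_1\|_2$, Steps 1 and 2 applied to $V_2$ prove (C.4).

*Step 4. The certificate.*

For large $C_1$, (4.1) implies $2(d+2)\xi<1$. Since $\xi\ge p^{-1/2}$, the graph is not complete. If $N\in T$ is supported on the support of $S^*$ together with one non-edge, then
$$\|N\|_\infty\le2\xi\|N\|_2\le2(d+2)\xi\|N\|_\infty,$$
so $N=0$. Thus Proposition 4.1 applies.

By its definition, $W=\Phi(\Delta_S)-W_U/\gamma$ for some $\Delta_S\in\Omega$. Put $e=\|W-\Gamma_*\Delta_S\|_\infty$. Since $\mathcal P_\Omega W=Z$, we have $\|\Delta_S\|_2\le K(1+e)$. Using (C.4) and $K\le1/\gamma$ gives
$$e\le Cr\xi(2+e)/\gamma .$$
For large $C_1$ this yields $e\le\eta/(4K)$. Applying the definition of $K$ to $\Delta_S-\Delta_*$, and using (C.4) once more, we obtain
$$\|W-W_*\|_\infty\le(K+1)e\le\eta/2,$$
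$$\|(I+\gamma W)-(I-W_U)\|_2\le2CK\sqrt r\,\gamma\le\eta/2 .$$
The largest absolute entry of $W$ on non-edges is therefore within $\eta/2$ of $\kappa$. The smallest eigenvalue of $I+\gamma W$ on $U^\perp$ is within $\eta/2$ of $1-\tau$. Proposition 4.1 completes the proof. □

## Appendix D: Proof of Theorem 4.2

Part (a) is the cumulative coherence argument of Tropp (2004). For the D-trace loss, $\Gamma_*\Delta=\Sigma^*\Delta+\Delta\Sigma^*$, so $\|\Gamma_*\Delta-2\Delta\|_\infty\le2\rho\|\Delta\|_\infty$. The equations on the support give $2(1-\rho)\|\Delta_*\|_\infty\le1$. Off the support, $\kappa\le2\rho\|\Delta_*\|_\infty\le\rho/(1-\rho)$.

We prove (b) and (c) in five steps. The main idea is that convexity restricts how the Hessian can change from one model to another.

*Step 1. A differential inequality.*

At $R=\Sigma^{-1}$, write $\Gamma(\Delta,\Delta')=\langle\Delta,\Gamma_\Sigma\Delta'\rangle$ and $|\Delta|^2=\Gamma(\Delta,\Delta)$. Differentiating (2.3) with respect to $R$ in direction $H$ gives
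$$\partial_H\Gamma(\Delta,\Delta')=\mathcal B(\Delta,H;\Delta')-\Gamma(\Delta,H\Sigma\Delta'+\Delta'\Sigma H),\tag{D.1}$$
where $\mathcal B(\Delta,H;\Delta')=\langle D^2G[\Delta,H],\Sigma\Delta'\Sigma\rangle$.

By (2.4), for every $s>0$,
$$\pm2D^2G[\Delta,H]\preceq sD^2G[\Delta,\Delta]+s^{-1}D^2G[H,H].$$
For symmetric matrices, $\pm N\preceq A$ implies $\|N\|_*\le\operatorname{tr}A$. Conjugating by $\Sigma^{1/2}$, using (2.4) again and optimizing over $s$, we obtain
$$|\mathcal B(\Delta,H;\Delta')|\le\|\Sigma^{1/2}\Delta'\Sigma^{1/2}\|_2\,|\Delta|\,|H|.\tag{D.2}$$
Also, $\mathcal B(\Delta,\Delta;\Delta')\ge0$ when $\Delta'\succeq0$.

*Step 2. The model.*

Fix $0<\rho'<\rho$ and put $a=\rho'/(1-\rho')$. Let $q$ be even and large. All order terms below refer to $q\to\infty$ and are uniform in $k$ and in the loss.

Let $J$ be the $q\times q$ matrix of ones, and let $E$ be the adjacency matrix of a perfect matching. Put
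$$P=J/q,\qquad Q=I-P,\qquad N=E-\frac{J-I}{q-1}.$$
These three matrices are orthogonal, and they span the commutative algebra $\mathcal A=\operatorname{span}\{I,E,J\}$. Moreover, $N$ has zero diagonal, $NP=0$, $\|N\|_2\le2$ and $\|N\|_F^2=q+O(1)$. The coefficients of any $A\in\mathcal A$ in this basis are $O(\|A\|_2)$.

Let $S_q=c_q\{I+a(J-E)/q\}$, where $c_q=1+O(1/q)$ is chosen so that $S_q^{-1}$ has unit diagonal. Then $S_q^{-1}-(I-\rho'P)$ lies in $\mathcal A$ and has norm $O(1/q)$. Its absolute row sums are thus $O(1/q)$, so $S_q\in\mathcal C(\rho)$ for large $q$. The non-edges are the matched pairs, and the sign matrix is $J-E$.

From now on we identify $A\in\mathcal A$ with $I_k\otimes A$. We divide the trace inner product, $\Gamma$ and $\mathcal B$ by $k$, which preserves (D.1) and (D.2).

*Step 3. The Hessian at $R=I$.*

By (V3), diagonal and off-diagonal matrices are $\Gamma$-orthogonal at $R=I$. On off-diagonal matrices, $\Gamma$ is a multiple of the trace inner product. Scale the loss so that this multiple is one. Then $|E|^2=q$ and $|N|^2=q+O(1)$.

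Apply (D.1) to both sides of $\partial_E\Gamma(E,I)=\partial_E\Gamma(I,E)$. Since $E^2=I$,
$$\mathcal B(E,E;I)-2|E|^2=\mathcal B(I,E;E)-2|I|^2 .$$
By Step 1,
$$|E|^2-|I||E|\le2|I|^2\le2|E|^2+|I||E|,$$
so $|E|/2\le|I|\le2|E|$. Splitting $P$ into its diagonal and off-diagonal parts now gives
$$|P|^2=1+O(1/q),\qquad\Gamma(P,Q)=O(1),\qquad|Q|^2\asymp q .$$

*Step 4. The Hessian at $R=S^*$.*

First move along $R=I+sP$ for $0\le s\le a$. By Step 1,
$$-\frac{2}{1+s}\le\frac{d}{ds}\log|P|^2\le-\frac1{1+s}.$$
So $|P|^2$ is multiplied by a factor $\pi\in[(1+a)^{-2},(1+a)^{-1}]$.

For $\Delta'\in\{Q,N\}$, the last term of (D.1) vanishes on this path, and $|\partial_P\Gamma(\Delta,\Delta')|\le2|\Delta||P|$. Thus $|Q|$, $|N|$ and $\Gamma(P,Q)$ change by $O(1)$. The endpoint is invariant under all permutations within blocks, and $N$ averages to zero over these permutations. Hence $\Gamma(P,N)=\Gamma(Q,N)=0$ there.

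Next move along the segment from $I+aP$ to $S^*$. Its direction $H\in\mathcal A$ has $\|H\|_2=O(1/q)$. Put $m=\max\{|P|,q^{-1/2}|Q|,q^{-1/2}|N|\}$. Every $A\in\mathcal A$ satisfies $|A|=O(m\sqrt q\|A\|_2)$. By (D.1) and (D.2),
$$|\partial_H\Gamma(\Delta,\Delta')|=O(m|\Delta|/\sqrt q),\qquad\Delta,\Delta'\in\{P,Q,N\}.$$
Grönwall's inequality keeps $m$ bounded along the segment. At $R=S^*$ we therefore have
$$|P|^2=\pi+o(1),\qquad|Q|^2\asymp q,\qquad|N|^2=q\{1+o(1)\},$$
$$\Gamma(P,Q)=O(1),\qquad\Gamma(Q,N)=O(1),\qquad\Gamma(P,N)=O(q^{-1/2}).$$

*Step 5. The graph index.*

The model is invariant under permutations of blocks, sign changes of whole blocks, and permutations within a block that preserve the matching. The symmetric matrices with these invariances form $\mathcal A$. By uniqueness, $\Delta_*$ and $W_*$ are invariant too, so
$$\Delta_*=xI+y(J-E),\qquad W_*=J+(w-1)E,\qquad\kappa=|w|.$$
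We show that $\kappa\ge1/\pi-1-o(1)$. For this we may assume that $|w|\le(1+a)^2$.

Write $\Delta_*=\alpha P+\beta Q-yN$, where $\alpha=x+(q-1)y$ and $\beta=x+y/(q-1)$. Thus $\alpha=qy+O(|\beta|+|y|)$. Pair the equation $\Gamma_*\Delta_*=W_*$ with $Q$, $P$ and $N$ in turn:
$$\beta|Q|^2+O(|\alpha|+|y|)=O(1),$$
$$\alpha\{\pi+o(1)\}+O(|\beta|+|y|)=q+O(1),$$
$$-yq\{1+o(1)\}+O(|\alpha|q^{-1/2}+|\beta|)=(w-1)\{q+O(1)\}.$$
The first equation gives $\beta=O(|y|+1/q)$. The second then gives $y=1/\pi+o(1)$, and the third gives $w=1-1/\pi+o(1)$.

Since $1/\pi-1\ge a$, part (b) follows by taking $\rho'$ close to $\rho$ and then $q$ large. For $\ell_\mu$, Theorem 3.1 gives
$$\frac1\pi=\frac{h(1,1)}{h(1-\rho',1-\rho')}=\frac{\varphi(1)}{(1-\rho')\varphi(1-\rho')}.$$
Letting $\rho'\to\rho$ and using (H2) proves (c). □

## Appendix E: Proof of Theorem 4.3

Write $\Sigma=\Sigma^*$.

*Proof of (a).* Let $\Sigma^{(j)}_{il}=\Sigma_{il}-\Sigma_{ij}\Sigma_{jl}$ be the conditional covariance given $\varepsilon_j$. It is the inverse of the matrix $S_{-j}$ obtained by deleting row and column $j$ of $S^*$. Expanding this inverse in powers of $I-S_{-j}/M$ gives
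$$|\Sigma^{(j)}_{il}|\le M(1-M^{-2})^{\operatorname{dist}_j(i,l)},$$
where $\operatorname{dist}_j$ is the graph distance after deleting $j$.

Let $g$ be the girth, and put $\epsilon=M(1-M^{-2})^{g/2-1}$, with $\epsilon=0$ for a forest. By assumption, $\epsilon\le1/(16M^2d)$. The spectral bounds also give $1-\Sigma_{ij}^2\ge1/M$ and $|\Sigma_{ij}|\le1-1/M$ for $i\ne j$.

For $\Delta\in\Omega$, put $H=\Sigma\Delta$ and $V=\Gamma_*\Delta=H+H^T$. Then
$$H_{ij}=\tfrac12\Sigma_{ij}V_{jj}+\sum_{l\sim j}\Sigma^{(j)}_{il}\Delta_{lj},\tag{E.1}$$
where the sum runs over the neighbors of $j$. Suppose that $\|\mathcal P_\Omega V\|_\infty\le1$, and put $m=\max_{i\ne j}|\Delta_{ij}|$. Distinct neighbors of $j$ are at $\operatorname{dist}_j$-distance at least $g-2$. For an edge $(i,j)$, (E.1) therefore gives
$$\big|V_{ij}-\tfrac12\Sigma_{ij}(V_{ii}+V_{jj})-2(1-\Sigma_{ij}^2)\Delta_{ij}\big|\le2d\epsilon m.\tag{E.2}$$
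It follows that $m\le2M$. The equation $H_{jj}=V_{jj}/2$ gives $|\Delta_{jj}|\le1/2+2Md$. So the absolute row sums of $\Delta$ are at most $5Md$, and $\|V\|_\infty\le10Md$. This proves the claim about $K$.

Since $\Gamma_*S^*=2I$, we can compute $\kappa$ from $\Delta=\Delta_*-S^*/2$. For this choice $V_{jj}=0$, and (E.2) gives
$$(1-\Sigma_{lj}^2)|\Delta_{lj}|\le\tfrac12+2Md\epsilon\quad\text{on edges}.$$

Fix a non-edge $(i,j)$. At most one neighbor $l$ of $j$ has $\operatorname{dist}_j(i,l)<g/2-1$, and every other neighbor contributes at most $2M\epsilon$ to (E.1). For this $l$,
$$\Sigma^{(j)}_{il}=\Sigma_{il}(1-\Sigma_{lj}^2)-\Sigma_{lj}\Sigma^{(l)}_{ij}.$$
A walk from $j$ to $l$ that avoids the edge $(j,l)$ has length at least $g-1$. Hence $\operatorname{dist}_l(i,j)\ge g/2$, and $|\Sigma^{(l)}_{ij}|\le\epsilon$. Thus
$$|H_{ij}|\le(1-1/M)(\tfrac12+2Md\epsilon)+2Md\epsilon .$$
The same bound holds for $H_{ji}$, so $\kappa\le1-1/M+8Md\epsilon\le1-1/(2M)$.

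*Proof of (b).* Consider stars with hub $0$ whose leaves are divided into groups. Leaves in the same group have the same positive correlation with the hub. Then $Z$ equals $1$ on the diagonal and $-1$ on edges. Suppose, for a contradiction, that $\kappa\le1$ for all such stars.

The matrices $\Sigma$, $\Delta_*$ and $W_*$ are invariant under permutations within groups. On the contrasts within a group of correlation $\rho$, they act as the scalars $v=1-\rho^2$, $(\Delta_*)_{ll}$ and $1-w$. Here $w$ is the entry of $W_*$ between two leaves of that group. Hence
$$|(\Delta_*)_{ll}|\le2/h(v,v).\tag{E.3}$$
The remaining invariant subspace is spanned by $e_0$ and the normalized group indicators, which we denote by $e_1,e_2,\dots$. Let $\Delta$ and $V$ be the restrictions of $\Delta_*$ and $W_*$ to this subspace. The diagonal entry of $\Delta$ for each group is the quantity bounded in (E.3).

*Case 1: $\mu_0=0$.* Take one group of $m\to\infty$ leaves with $\rho=3/4$, and put $b=\rho\sqrt m$. On the span of $e_0$ and $e_1$,
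$$\Sigma=\begin{pmatrix}1&b\\b&b^2+v\end{pmatrix},\qquad V=\begin{pmatrix}1&-\sqrt m\\-\sqrt m&1+(m-1)w\end{pmatrix}.$$
The eigenvalues of $\Sigma$ are $x_+\sim b^2$ and $x_-=v/x_+$. Its unit eigenvectors are $(s,s')$ and $(s',-s)$, with $s\sim1/b$ and $s'\to1$. Expressing $V$ in this basis gives
$$\Delta_{11}=\frac{s'^2V_{++}}{h(x_+,x_+)}-\frac{2ss'V_{+-}}{h(x_+,x_-)}+\frac{s^2V_{--}}{h(x_-,x_-)}.$$
Here $V_{++}=O(m)$, $V_{+-}=O(\sqrt m)$, and
$$V_{--}\ge1+2/\rho-1/\rho^2+o(1)>1.$$
By (H1), $h(x_+,x_+)\ge x_+$ and $h(x_+,x_-)\ge v$, so the first two terms are bounded. The third is at least $s^2/\{2x_-c(x_-)\}$. This tends to infinity, because $s^2/x_-\to1/v$ and $c(0+)=0$. That contradicts (E.3).

*Case 2: $0<\mu_0<1$.* Fix $b>0$, to be chosen below. Take $m$ leaves with correlation $bm^{-1/2}$ and $m^3$ leaves with correlation $bm^{-3/2}$. The restriction of $\Sigma$ tends to
$$\Sigma_\infty=\beta\beta^T+\operatorname{diag}(0,1,1),\qquad\beta=(1,b,b)^T.$$
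We have
$$(\Delta_{11},\Delta_{12},\Delta_{22},V_{00},V_{01},V_{11})=O(m),\qquad V_{02}=-m^{3/2}.$$
It suffices to choose $b$ so that, with $V=\Gamma_{\Sigma_\infty}\Delta$, the linear map from $\Delta$ to these six entries is injective. By continuity, the corresponding inverse is then bounded for large $m$. This gives $V=O(m)$, a contradiction.

Suppose that the six entries vanish. Put $u=(e_1+e_2)/\sqrt2$ and $u'=(e_1-e_2)/\sqrt2$, so that $\Sigma_\infty u'=u'$. We can write
$$\Delta=\Delta'+\alpha(e_0u'^T+u'e_0^T),$$
where $\Delta'$ acts on $\operatorname{span}(e_0,u)$ and $u^T\Delta'u=0$. With $\Gamma=\Gamma_{\Sigma_\infty}$ and $z=h(\Sigma_\infty,1)e_0$,
$$V=\Gamma\Delta'+\alpha(zu'^T+u'z^T).$$
The quadratic form of $V$ vanishes on $\operatorname{span}(e_0,u+u')$, which means that $\Gamma\Delta'=-\alpha(zu^T+uz^T)$. So $\Delta=0$ provided that
$$\mathcal J:=u^T\{\Gamma^{-1}(zu^T+uz^T)\}u\ne0 .$$

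On $\operatorname{span}(e_0,u)$, the matrix $\Sigma_\infty$ has eigenvalues $x>1$ and $1/x$, where $x+1/x=2+2b^2$. In the corresponding eigenbasis,
$$e_0=\frac{(1,\sqrt x)}{\sqrt{1+x}},\qquad u=\frac{(\sqrt x,-1)}{\sqrt{1+x}}.$$
Substitution gives
$$\frac{(1+x)^2}{2x^{3/2}}\,\mathcal J=\frac{h(x,1)}{x}\Big\{\frac1{\varphi(x)}+\frac1{h(x,1/x)}\Big\}-h(1/x,1)\Big\{\frac1{h(x,1/x)}+\frac1{\varphi(1/x)}\Big\}.$$
By (H1), $h(x,1/x)\ge\mu_0x$. By (H2) and (H3), the right side tends to $1/\varphi(\infty)-1/2<0$ as $x\to\infty$. Any sufficiently large $b$ therefore works. □

## Appendix F: Proofs of Theorem 4.4 and Corollary 4.1

*Proof of Theorem 4.4(a).* Let $\Pi$ be as in Appendix C, and put $V=I-\Pi\Pi^T$. We have $\Pi^Tv=v$ for $v\perp\operatorname{col}B$. The quadratic form of $V$ thus vanishes on $(\operatorname{col}B)^\perp$, which means that $V\in\Sigma_YT\Sigma_Y$. Also $\Pi^TU=\{0\}$, so $\mathcal P_TV=P_U$. Hence $V=W_U$ for the likelihood.

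For a unit vector $v\perp U$ we have $\Pi v=v$. So $\|\Pi^Tv\|_2\ge v^T\Pi^Tv=1$, and $v^TVv\le0$.

*Proof of (b).* For general $\mu$, put $N=V-W_U\in T^\perp$. Since $\langle N,\Gamma_Y^{-1}W_U\rangle=0$, (C.3) gives
$$\frac{\|N\|_F^2}{2M^3}\le\langle N,\Gamma_Y^{-1}N\rangle\le\langle V,\Gamma_Y^{-1}V\rangle .$$
Let $P$ be the orthogonal projection onto $\operatorname{col}B$, so that $V=PV+(I-P)VP$. From $BB^T\preceq\Sigma_Y$ we get $\|P\Sigma_Y^{-1}P\|_2\le\sigma_B^{-2}$.

Extend $\Gamma_Y^{-1}$ to nonsymmetric matrices by the same entrywise multipliers. Apply the upper bound in (C.2) to the two summands, using the row eigenvalue for the first and the column eigenvalue for the second. This gives
$$\langle V,\Gamma_Y^{-1}V\rangle\le4M\sigma_B^{-2}\|V\|_F^2 .$$
Finally, $\|V\|_F^2\le2r(1+M^2)^2$, and $\tau\le\|N\|_2$ by the inequality in (a).

*Proof of (c).* First take $\Sigma_Y=\operatorname{diag}(1,1/2,x)$, and let $U$ be spanned by $u=(\epsilon,\epsilon,\sqrt{1-2\epsilon^2})$ with $0<\epsilon\le1/2$. Write $h_{ab}$ for the values of $h$ at the diagonal entries. Since $W_U\in\Gamma_YT$, there are numbers $\omega_a$ with
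$$(W_U)_{ab}=h_{ab}u_au_b(\omega_a+\omega_b).\tag{F.1}$$

For $\mu\ne\delta_\infty$, the function
$$g_\mu'(\theta)=\int\frac{1+t}{t}\{1-(1+t\theta)^{-2}\}\,d\mu$$
is concave and strictly increasing, the integrand being $2\theta$ at $t=0$. Its average over $[1,2]$ therefore exceeds the geometric mean of its endpoint values. Equivalently, $h_{12}^2>h_{11}h_{22}$.

The leading $2\times2$ block of (F.1) lies in a linear space that does not depend on $\epsilon$ or $x$. Its determinant is
$$-\epsilon^4\{h_{11}h_{22}(\omega_1-\omega_2)^2+(h_{12}^2-h_{11}h_{22})(\omega_1+\omega_2)^2\}.$$
So every nonzero matrix in that space has a positive eigenvalue. By compactness, its norm is at most a constant $C(\mu)$ times that eigenvalue.

Suppose that $\tau\le1$. Since $W_Uu=u$, we then have $W_U\preceq I$, so the leading block has norm at most $C(\mu)$. The three rows of $W_Uu=u$ now give, uniformly in $x$,
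$$(W_U)_{13},\ (W_U)_{23}=O(\epsilon),\qquad(W_U)_{33}=1+O(\epsilon^2).$$
Fix $\epsilon$ small enough that $(W_U)_{33}\ge1/2$. By (F.1),
$$\frac{(W_U)_{33}}{u_3^2}=\frac{2h_{33}(W_U)_{13}}{h_{13}u_1u_3}-\frac{h_{33}(W_U)_{11}}{h_{11}u_1^2}.$$
By (H1), $h_{33}\le2xc(x)$ and $h_{13}\ge c(x)$, so the right side tends to zero as $x\to0$. This contradiction shows that $\tau>1$ for small $x$.

To realize the example, take five error variables of unit variance. One is isolated, and the others form two independent pairs with correlations $1/2$ and $1-x$. The isolated coordinate and the two within-pair contrasts are eigenvectors of $\Sigma^*$, with eigenvalues $1$, $1/2$ and $x$. Place $u$ in their span and take $B=s\Sigma^*u$. Then $U=\operatorname{span}(u)$, and $\Sigma_Y\to\Sigma^*$ as $s\to0$. For fixed $U$, the matrix $W_U$ is continuous in $\Sigma_Y$, so $\tau>1$ for small $s>0$. □

*Proof of Corollary 4.1.* For (a), Theorem 4.4(b) gives $\tau\le1/2$ when $C\ge2C_2$. Theorem 4.3(a) then gives $\eta\ge1/(2M)$ with $K=10Md$, and Theorem 4.1 applies.

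For (b), start from a forest model with $r=1$ and $\max(\kappa,\tau)>1$. If $\mu\ne\delta_0$, use the star of Theorem 4.3(b) with any nonzero $B$. If $\mu=\delta_0$, use Theorem 4.4(c). Replace $(S^*,B)$ by
$$(I_m\otimes S^*,\ m^{-1/2}\mathbf 1_m\otimes B).$$
The operator $\Gamma_*$ acts blockwise on $\Omega$, so $M$, $K$ and $\kappa$ are unchanged. The subspace $\mathbf 1_m\otimes\mathbb R^p$ is invariant under the new observed covariance, which restricts there to the original $\Sigma_Y$. The new $W_U$ is therefore the original one extended by zero, and $\tau$ becomes $\max(\tau,0)$. Finally, $\xi\le m^{-1/2}$, and Theorem 4.1 gives the claim. □
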